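\documentclass{article}
\usepackage{amsfonts, amssymb, amsmath, latexsym}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Threshold estimation under unknown stationary dependence\\ from logarithmically many replicates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the threshold at which a regression function leaves its baseline value, using $m$ independent Gaussian curves observed at $n$ equispaced covariate values. The covariance along a curve is unknown. We assume only that it is within a constant factor of a stationary covariance whose condition number is polynomial in $n$. Once $m$ exceeds a constant multiple of $\log n$, a single $p$--value procedure matches, at each such covariance, the minimax procedure that knows the covariance. The comparison is made at confidence level $1-1/n$, up to constant factors in the error and in the number of curves, for take-offs bounded below by a power and for thresholds outside a vanishing stretch at the right end of the design. The procedure needs neither the baseline value nor the power. We show that order $\log n$ curves are necessary for any procedure that is also a valid upper confidence bound at this level, and that without stationarity even $n/8$ curves do not suffice. For Mat\'ern errors with measurement noise we determine the optimal rate. The main tool is a new relative error bound for estimating a Toeplitz covariance, in which the sample size is logarithmic in both the dimension and the condition number.
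\end{abstract}

\section{Introduction and Problem Formulation}

Many experiments are run to find the dose, time or load at which a response first rises above its resting level. Sen, Banerjee and Michailidis (2010) studied this question when several responses are available at each covariate value, with a gene expression time course and a simulated queueing system as examples. They compute a $p$--value at each covariate value and fit a stump to these $p$--values. The estimate is consistent without knowledge of how smoothly the response takes off.

Their errors are independent across covariate values. Often, however, a replicate is a whole curve: the same cell-line is followed over time, or the same random numbers drive a simulation at every load. The stump can then fail. For instance, if the error is a random intercept attached to each curve, all the null $p$--values coincide, and with probability $1/4$ the stump breaks at the left end of the design, however many curves there are. Yet dependence can also help. On the baseline stretch we observe pure noise, from which we can predict and remove the noise just beyond it. This requires the $n\times n$ covariance matrix, while the number of curves is usually far below $n$. We ask how many curves are needed to do as well as if the covariance were known.

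Formally, we observe the vectors
\begin{equation}\label{model}
Y_j=\mu+\epsilon_j\in\R^n,\qquad j=1,\ldots,m,
\end{equation}
whose $i$th coordinates correspond to the covariate value $i/n$, with $n\ge8$. The $\epsilon_j$ are i.i.d.\ $N(0,\Sigma)$, and $\Sigma$ is unknown and positive definite. The threshold is the index $d\in\{1,\ldots,n\}$ such that $\mu_i=\tau_0$ for $i\le d$ and $\mu_i>\tau_0$ for $i>d$. Given a positive sequence $g=(g_1,\ldots,g_n)$, called an \emph{envelope}, let
\[
\F_d(g)=\{\mu:\ \mu_i=\tau_0\ \mbox{ for } i\le d,\quad \mu_i\ge\tau_0+g_{i-d}\ \mbox{ for } i>d\}.
\]
A cusp of order $k$ corresponds to $g_i=c(i/n)^k$, and a jump to $k=0$. We do not assume that $\mu$ is monotone or smooth.

We write $\Sigma\in\mathcal{S}(K,\kappa)$ if there is a positive definite Toeplitz matrix $T$, with condition number at most $\kappa$, such that
\[
K^{-1}T\preceq\Sigma\preceq T
\]
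in the positive semidefinite order. Stationarity is the case $K=1$. Long memory, random intercepts, hidden periodicities and smooth sample paths are all allowed. Only $\log\kappa$ enters our results. For example, take any stationary process of variance one and add independent measurement errors with variances in $[\sigma^2/K,\sigma^2]$. The covariance then lies in $\mathcal{S}(K,1+n/\sigma^2)$.

Our benchmark is an oracle that knows $\Sigma$ and $g$, and is told that the threshold is at least $b$. For the oracle, the mean of $m'$ curves is sufficient, so we let it observe one $N(\mu,\Sigma/m')$ vector, for any real $m'>0$. Its minimax error $\rho_b(m',\alpha)$ is the least integer $\rho\ge0$ for which some estimator $\tilde d$ satisfies
\[
P(|\tilde d-d|>\rho)\le\alpha\qquad\mbox{for all } b\le d\le n \mbox{ and all } \mu\in\F_d(g).
\]
This quantity depends on the individual matrix $\Sigma$; no worst case over covariances is taken.

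Our main result, Theorem \ref{main}, has the following consequence. Let $K$ be fixed, let $\kappa$ be at most a fixed power of $n$, and let $m\ge C\log n$. There is an estimator $\hat d$, using neither $\Sigma$, $K$, $\kappa$, $c$ nor $k$, such that
\begin{equation}\label{headline}
P\left\{0\le\hat d-d\le4\rho_d(m/C,1/n)\right\}\ge1-1/n
\end{equation}
for every $\Sigma\in\mathcal{S}(K,\kappa)$, every cusp envelope with $0\le k\le n$, every $d\le n-2\lceil n/\log n\rceil$ and every $\mu\in\F_d(g)$. No estimator has this property when $m=o(\log n)$ (Theorem \ref{needlog}). If approximate stationarity is dropped, none has it for any $m\le n/8$ when $n$ is large (Theorem \ref{needstat}).

Earlier work on this threshold problem treats independent or weakly dependent errors. Mallik et al.\ (2011) extend consistency to a short-range dependent series. Mallik, Banerjee and Sen (2013) obtain the rate $n^{-1/(2k+1)}$ and a limit law in that setting. Vogt and Dette (2015), Kley et al.\ (2024) and Hu\v{s}kov\'a, Neumeyer and Selk (2026) study related gradual or irregular changes, again under independence or weak dependence. When the structure of the noise is known, optimal rates for change-points are available from work such as Goldenshluger, Tsybakov and Zeevi (2006), and Cao et al.\ (2018) give near-optimal scans with linear detectors. We know of no earlier procedure that attains the known-covariance accuracy over a class of unrestricted spectra.

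The obstacle is that the oracle uses contrasts of very small variance. To find these, we must estimate $a^\top\Sigma a$ with small \emph{relative} error, simultaneously in $a$. With the sample covariance this takes order $n$ curves (Reed, Mallett and Brennan (1974)). Toeplitz matrices can be estimated from far fewer (Cai, Ren and Zhou (2013), Eldar et al.\ (2020)), but the error there is measured in operator norm. Converting such a bound to a relative one multiplies the sample size by $\kappa^2$, and a random intercept alone makes $\kappa$ of order $n$. Theorem \ref{cov} replaces this factor by an additive $\log\kappa$, for contrasts that leave out a short final stretch of the design.

Section \ref{sec:cov} presents the covariance bound. The procedure is developed for known $\tau_0$ in Section \ref{sec:known} and for unknown $\tau_0$ in Section \ref{sec:unknown}. Section \ref{sec:rates} gives explicit rates and the lower bounds on the number of curves. Section \ref{sec:disc} discusses limitations, and the Appendix contains the proofs.

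\section{Learning the Dependence from the Replicates}\label{sec:cov}

Suppose that we have $M$ independent curves $E_1,\ldots,E_M$ of pure noise. Throughout, a vector of length less than $n$ is padded with zeros on the right. Fix an integer $2\le L\le n$ and put $p=n-L+1$. A contrast $a\in\R^p$ can be placed in $L$ positions along a curve, and under stationarity its variance is the same in each. We therefore estimate this variance by
\begin{equation}\label{Q}
Q(a)=\frac1M\sum_{j=1}^M\sum_{h=0}^{L-1}w_h\Big(\sum_{i=1}^pa_iE_{j,i+h}\Big)^2,\qquad w_h=\frac2L\sin^2\frac{\pi h}{L}.
\end{equation}
The weights sum to one. This is a tapered form of the spatial smoothing estimate of array processing (Shan, Wax and Kailath (1985)); what is new is the following guarantee.

Call a centered vector $\epsilon$ with covariance $\Sigma$ \emph{$B$--sub-Gaussian} if $\mathbb{E}\exp(a^\top\epsilon)\le\exp(B^2a^\top\Sigma a/2)$ for all $a$. Normal vectors have $B=1$.

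\begin{theorem}\label{cov}
Let $E_1,\ldots,E_M$ be i.i.d.\ and $B$--sub-Gaussian with covariance $\Sigma\preceq T$, where $T$ is a positive definite Toeplitz matrix with condition number at most $\kappa$. There is a constant $C$, depending only on $B$, such that if $\varepsilon,\alpha\in(0,1)$ and
\[
M\ge\frac{C}{\varepsilon^2}\Big(\frac nL+\log\frac{n\kappa}{\alpha\varepsilon}\Big),
\]
then with probability at least $1-\alpha$,
\begin{equation}\label{rel}
|Q(a)-\mathbb{E}Q(a)|\le\varepsilon\,a^\top Ta\qquad\mbox{for all } a\in\R^p.
\end{equation}
\end{theorem}

The proof does not treat the $L$ positions as nearly independent, since they need not be. It cuts the frequencies into $L$ arcs. On each arc, the transfer functions of all contrasts are extremely close to polynomials of low degree, so only a small covariance matrix has to be learned there. The taper makes the interactions between arcs summable. These interactions are measured after the contrast has been applied, so the range of the spectrum does not enter them.

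If also $\Sigma\succeq T/K$, then $a^\top Ta/K\le\mathbb{E}Q(a)\le a^\top Ta$. Thus, for $\varepsilon<1/K$, (\ref{rel}) gives $(K^{-1}-\varepsilon)a^\top Ta\le Q(a)\le(1+\varepsilon)a^\top Ta$. It follows that a minimizer $\hat a$ of $Q$ over \emph{any} set $\A\subset\R^p$ satisfies
\begin{equation}\label{gls}
\hat a^\top\Sigma\hat a\le K^2\,\frac{1+\varepsilon}{1-K\varepsilon}\,\inf_{a\in\A}a^\top\Sigma a .
\end{equation}

{\bf Remark:} The form $Q$ has rank at most $ML$, so the term $n/L$ cannot be dropped from the theorem. From now on we take
\[
L=\lceil n/\log n\rceil ,
\]
so that this term is at most $\log n$ while $p/n\to1$. For $K=1$, polynomial $\kappa$ and $M/\log n\to\infty$, (\ref{gls}) shows that generalized least squares on the first $p$ covariate values, with weights taken from $Q$, has conditional efficiency tending to one in probability. This holds simultaneously for all linear models.

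\section{The $p$--value procedure when $\tau_0$ is known}\label{sec:known}

We begin with the oracle's test of the threshold $s$ against a later threshold $t$. For an envelope $g$, let
\begin{equation}\label{A}
\A(s,t;g)=\Big\{a\in\R^t:\ a_i\ge0\mbox{ for } i>s,\ \ \sum_{i=s+1}^ta_ig_{i-s}=1\Big\},
\end{equation}
and let $V(s,t;g)$ be the minimum of $a^\top\Sigma a$ over this set. For such a contrast, $a^\top(\mu-\tau_0\one)$ is at least one on $\F_s(g)$, and it is zero whenever the threshold is at least $t$. The first $s$ coefficients are free and serve to cancel the noise. Lemma \ref{oracle} shows that no test, linear or not, has smaller maximal error than the best such contrast.

We imitate these tests over a finite dictionary $\G$ of envelopes. Say that $g$ is \emph{covered} if $cf\le g\le e\,cf$ coordinatewise for some $f\in\G$ and $c>0$. Our default dictionary consists of
\[
f_i=i^{u/\log n}\quad(u=0,1,\ldots,\lceil n\log n\rceil),\qquad f_i=e^{-u/i}\quad(u=1,\ldots,n^2).
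\]
It has at most $n^3$ members. For every $c>0$, it covers the cusps $c(i/n)^k$ with $0\le k\le n$ and the infinitely smooth take-offs $c\exp(-\lambda n/i)$ with $0<\lambda\le n$.

Let $m\ge3$ and $0<\alpha\le1/4$. Put $M=\lfloor(m-1)/2\rfloor$ and $\beta=\alpha/(n^2|\G|)$. The procedure has four steps.
\begin{enumerate}
\item Form $E_j=(Y_1+\cdots+Y_j-jY_{j+1})/\sqrt{j(j+1)}$ for $j\le2M$. These are i.i.d.\ $N(0,\Sigma)$ and independent of the mean curve $\bar Y$. Compute $Q$ from $E_1,\ldots,E_M$.
\item For each $1\le s<t\le p$ and $f\in\G$, let $\hat a$ be the minimizer of $Q$ over $\A(s,t;f)$ that has least norm. This is a convex quadratic program.
\item With $\hat\sigma^2=M^{-1}\sum_{j=M+1}^{2M}(\hat a^\top E_j)^2$ and $F_M$ the $t_M$ distribution function, compute the $p$--value
\[
Z(s,t,f)=1-F_M\big(\sqrt m\,\hat a^\top(\bar Y-\tau_0\one)/\hat\sigma\big).
\]
\item Find the least $t$ for which some $Z(s,t,f)\le\beta$, and set $\hat d=t-1$. If there is none, set $\hat d=n$.
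\end{enumerate}
Minimizing an estimated variance under a constraint on the signal goes back to Capon (1969). For exact $t$--tests along data-dependent directions, see also L\"auter (1996).

\begin{theorem}\label{main}
Let $\mu$ have threshold $d$ in model (\ref{model}), and put $\Lambda=\log(n|\G|/\alpha)$.
\begin{enumerate}
\item[(i)] For every $\Sigma$, each $Z(s,t,f)$ with $t\le d$ is exactly uniform, and $P(\hat d<d)\le\alpha/2$.
\end{enumerate}
There is a constant $C$, depending only on $K$, with the following further properties. Assume that (a) $\Sigma\in\mathcal{S}(K,\kappa)$, (b) $m\ge C(\Lambda+\log\kappa)$, and (c) $\mu\in\F_d(g)$ for a covered envelope $g$.
\begin{enumerate}
\item[(ii)] If $d<t\le p$ and $m\ge C\Lambda\,V(d,t;g)$, then $P(d\le\hat d<t)\ge1-\alpha$.
\item[(iii)] If $d\le n-2L$ and $m'=m\log(1/\alpha)/(C\Lambda)$, then
\[
P\left\{0\le\hat d-d\le4\rho_d(m',\alpha)\right\}\ge1-\alpha .
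\]
\end{enumerate}
\end{theorem}

{\bf Remark:} For the default dictionary and $\alpha\le1/n$ we have $\Lambda\le5\log(1/\alpha)$, so $m'\ge m/(5C)$. Since $\rho_d$ is non-increasing in $m'$, this gives (\ref{headline}). For fixed $\alpha$, the comparison loses a factor of order $\log n$ in the number of curves. By (i), $\hat d$ remains a valid upper confidence bound when stationarity fails.

\subsection{Confidence intervals}

A useful lower confidence bound requires a lower bound on the signal. Suppose therefore that $g$ is known and that $b\le d\le p$ for a known $b$. Take $\G=\{g\}$. With the same $\hat a$ and $\hat\sigma$ as above, test the hypothesis $\mu\in\F_s(g)$ by
\[
Z'(s,t)=1-F_M\big(\sqrt m\,\{1-\hat a^\top(\bar Y-\tau_0\one)\}/\hat\sigma\big),
\]
and let
\[
\mathcal{C}=\{s:\ b\le s\le\min(p,\hat d),\ \ Z'(s,t)>\beta\mbox{ for all } s<t\le p\}.
\]
The convex hull of $\mathcal{C}$ is an interval of the same diameter. The benchmark $\lambda_b(m',\alpha)$ is the least integer $\lambda\ge0$ for which the oracle has a random set that, with probability at least $1-\alpha$, contains $d$ and has diameter at most $\lambda$, for all $b\le d\le p$ and $\mu\in\F_d(g)$.

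\begin{theorem}\label{ci}
Let $\mu\in\F_d(g)$ with $b\le d\le p$. For every $\Sigma$, $P(d\in\mathcal{C})\ge1-\alpha/2$. Suppose also that $\Sigma\in\mathcal{S}(K,\kappa)$, $0<\varepsilon\le1$ and $m\ge C\varepsilon^{-2}\log\{n\kappa/(\alpha\varepsilon)\}$, for a suitable $C$ depending only on $K$. Then, with $z_\alpha=\Phi^{-1}(1-\alpha)$,
\[
P\{\mathrm{diam}\,\mathcal{C}\le\lambda_b(m',\alpha)\}\ge1-\alpha/2,\qquad m'=\frac{m\,z_\alpha^2}{2(1+\varepsilon)^2K^2\log(n^2/\alpha)} .
\]
\end{theorem}

{\bf Remark:} For $\alpha\le1/n$ we have $m'\ge m/(96K^2)$. If $K=1$, $\log n=o(\log(1/\alpha))$ and $\log(\kappa/\alpha)=o(m)$, we may let $\varepsilon\to0$, and then $m'/m\to1$. In this high confidence regime, ignorance of a stationary covariance costs a vanishing fraction of the curves.

\subsection{The procedure for non-normal errors}

Let the $\epsilon_j$ be i.i.d., $B$--sub-Gaussian and symmetric about zero, and let $m\ge4$. Take $M=\lfloor m/4\rfloor$ and compute $Q$ from $E_j=(Y_{2j}-Y_{2j-1})/\sqrt2$, $j\le M$. For the remaining curves put $W_j=\hat a^\top(Y_j-\tau_0\one)$. In Step 3 use the self-normalized bound familiar from Efron (1969),
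\[
Z(s,t,f)=\exp\Big\{-\frac{(\sum_jW_j)_+^2}{2\sum_jW_j^2}\Big\},\qquad 0/0=0.
\]

\begin{prop}\label{subg}
For this procedure $P(\hat d<d)\le\alpha/2$. Parts (ii) and (iii) of Theorem \ref{main} hold with $C$ depending only on $K$ and $B$, where $\rho_d$ still refers to the oracle with normal errors.
\end{prop}

\section{The Case where $\tau_0$ is Unknown}\label{sec:unknown}

No preliminary estimate of $\tau_0$ is needed. We add the constraint $\sum_ia_i=0$ to (\ref{A}); the set remains non-empty because $s\ge1$. Then $\tau_0$ cancels from every statistic above. Correspondingly, $\F_d(g)$ now denotes the union of the earlier classes over $\tau_0\in\R$, and $V$, $\rho_b$ and $\lambda_b$ are defined from these new sets.

\begin{theorem}\label{unknown}
With these definitions, Theorems \ref{main} and \ref{ci} and Proposition \ref{subg} hold as stated.
\end{theorem}

{\bf Estimating the baseline value:} Suppose that the errors are normal and that $d\ge b$ for a known $b\le p$. Minimize $Q$ over $\{a\in\R^b:\sum_ia_i=1\}$ and put $\hat\tau=\hat a^\top\bar Y$. Then $\sqrt m(\hat\tau-\tau_0)/\hat\sigma$ has exactly the $t_M$ distribution. Inequality (\ref{gls}) compares the conditional variance of $\hat\tau$ with that of the best linear unbiased estimator from the first $b$ covariate values.

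\section{Rates of Convergence and the Number of Replicates}\label{sec:rates}

The results of this section hold whether or not $\tau_0$ is known.

\subsection{Smooth error curves with measurement noise}

A bounded even function $\varphi>0$ on $[-\pi,\pi]$ defines a Toeplitz matrix $T(\varphi)$ with entries $(2\pi)^{-1}\int e^{\ii(i-i')\omega}\varphi(\omega)\,d\omega$. For $\gamma>0$ consider
\[
\varphi_\gamma(\omega)=1+n(1+n^2\omega^2)^{-\gamma-1/2}.
\]
Up to constant factors, this is the spectral density of a Mat\'ern process of smoothness $\gamma$, sampled at the points $i/n$ with independent measurement errors.

\begin{theorem}\label{rates}
Fix $k\ge0$, $\gamma>0$ and $K\ge1$. Let $g_i=(i/n)^k$, $K^{-1}T(\varphi_\gamma)\preceq\Sigma\preceq KT(\varphi_\gamma)$ and $n/4\le d\le3n/4$. Define
\[
\delta_{m,n}=\Big(\frac{\log n}{mn}\Big)^{1/(2k+1)}+
\begin{cases}(m^{-1}\log n)^{1/(2k-2\gamma)},&k>\gamma,\\ 0,&k\le\gamma.\end{cases}
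\]
There is $C=C(k,\gamma,K)$ such that the following holds for $n\ge C$ and $m\ge C\log n$. The estimator with the default dictionary and $\alpha=1/n$ satisfies
\[
P\{0\le(\hat d-d)/n\le C\delta_{m,n}\}\ge1-1/n\qquad\mbox{for all }\mu\in\F_d(g),
\]
while the oracle satisfies $\{2\rho_d(m,1/n)+1\}/n\ge\delta_{m,n}/C$.
\end{theorem}

{\bf The allocation problem:} A $p$--value computed at one covariate value has little power within a distance of order $m^{-1/(2k)}$ of the threshold. In Theorem \ref{rates} the corresponding exponent is $1/(2k-2\gamma)$. When the error curves are at least as smooth as the take-off, this term disappears, and order $\log n$ curves already give the rate of $mn$ independent observations at this confidence level. The estimator knows neither $k$ nor $\gamma$. Two-term rates of a similar kind occur in estimating the mean of functional data and its derivatives (Cai and Yuan (2011), Berger and Holzmann (2025)).

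\subsection{Lower bounds on the number of curves}

The first result shows that the order $\log n$ in (\ref{headline}) cannot be reduced, even for a jump with a known lower bound on its size.

\begin{theorem}\label{needlog}
For every $D\ge1$ there are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $m\le c\log n$, $d=\lfloor n/2\rfloor$ and a suitable constant envelope $g$. Let $\tilde d$ be any estimator that falls below the true threshold with probability at most $1/n$, for all $\mu\in\bigcup_s\F_s(g)$ and all $\Sigma\in\mathcal{S}(1,n)$. Then, for $\Sigma=I$ and some $\mu\in\F_d(g)$,
\[
P\{\tilde d-d>D\rho_d(m/D,1/n)\}>1/2 .
\]
\end{theorem}

The second shows that a structural assumption on $\Sigma$ is needed unless the number of curves is of order $n$.

\begin{theorem}\label{needstat}
Let $n\ge16$, $m\le n/8$ and $d=\lfloor n/2\rfloor$. Let $1\le\ell\le n-d$ satisfy $\max_{i\le\ell}g_i\le1/(4\sqrt m)$. There is a family of covariance matrices, with diagonal entries at most $5$ and condition numbers at most $81n^2$, such that:
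\begin{enumerate}
\item[(i)] at every member of the family, $\rho_d$ is the same as at $\Sigma=I$;
\item[(ii)] every estimator misses the threshold by at least $\ell/2$ with probability at least $1/3$, for some member of the family and some $\mu\in\F_d(g)\cup\F_{d+\ell}(g)$.
\end{enumerate}
\end{theorem}

For $g_i=(i/n)^k$ with $k\ge1$, every estimator thus has error at least of order $m^{-1/(2k)}$ on the covariate scale. The oracle's error is $O(\{\log n/(mn)\}^{1/(2k+1)})$, by Lemma \ref{oracle}(ii) and the contrast in the proof of Theorem \ref{rates}. The ratio of the two is at least a positive power of $n$, uniformly in $m\le n/8$.

\section{Concluding Discussion}\label{sec:disc}

Replicates supply copies of the noise that are free of the regression function. For approximately stationary Gaussian errors with polynomial condition number, we have shown that order $\log n$ copies are necessary and sufficient for the oracle guarantee (\ref{headline}). The argument compares the two procedures directly, so it applies even to spectra for which the optimal rate has no closed form.

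Several questions remain. At a fixed confidence level we do not know whether the factor $\log n$ in Theorem \ref{main}(iii) can be removed for all stationary covariances, even when $g$ is known. We require an equispaced design, and the oracle comparison excludes thresholds among the last $2L$ covariate values. We have not determined the best dependence on $\kappa$ when $\kappa$ grows faster than every power of $n$. Finally, the procedure solves polynomially many quadratic programs, but we have not optimized the constants or studied it numerically.

\section{Appendix}

All proofs treat known and unknown $\tau_0$ together, and so also prove Theorem \ref{unknown}. Constants $C$ may change from line to line. We use the elementary bound $4z_\alpha^2\ge\log(1/\alpha)$ for $\alpha\le1/4$, and the following standard result (Vershynin (2018), Theorem 4.6.1).

\begin{lemma}\label{wishart}
Let $\xi_1,\ldots,\xi_M\in\R^q$ be i.i.d.\ and $B$--sub-Gaussian with identity covariance. For $x>0$, with probability at least $1-2e^{-x}$,
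\[
\Big\|\frac1M\sum_j\xi_j\xi_j^\top-I\Big\|\le C_B\Big(\sqrt{\frac{q+x}{M}}+\frac{q+x}{M}\Big).
\]
\end{lemma}

{\bf Proof of Theorem \ref{cov}:} Let $\varepsilon_0=\varepsilon/C_0$, where $C_0\ge1$ depends only on $B$ and is chosen at the end. Put
\[
r=\Big\lceil\frac{e^2\pi n}{L}+\log\frac{2n\kappa}{\alpha\varepsilon_0^2}\Big\rceil,\qquad x_0=\log\frac{8L^2}{\alpha}.
\]
If the constant in the theorem is large enough, then $M\ge(r+x_0)/\varepsilon_0^2$.

{\it Step 1: Passing to frequencies.} Write $e_i(\omega)=\exp(\ii\, i\omega)$. By the Carath\'eodory--Toeplitz theorem there is a finite positive measure $\nu$ on the circle with $T_{ii'}=\int e_i\bar e_{i'}\,d\nu$. In this proof $\|\cdot\|$ is the norm of the complex space $L^2(\nu)$. The transfer function $A=\sum_{i\le p}a_ie_i$ satisfies $\|A\|^2=a^\top Ta$.

For $f\in L^2(\nu)$, let $\sum_{i\le n}c_i(f)e_i$ be its orthogonal projection on the span of $e_1,\ldots,e_n$. The coefficients are unique because $T$ is positive definite. Define $J_jf=\sum_ic_i(f)E_{j,i}$. Then $J_j$ is linear and continuous, $J_je_i=E_{j,i}$ for $1\le i\le n$, and
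\begin{equation}\label{contract}
\mathbb{E}|J_jf|^2=c(f)^*\Sigma\,c(f)\le c(f)^*T\,c(f)\le\|f\|^2 .
\end{equation}
Define a sesquilinear form and two seminorms by
\[
\Delta(f,f')=\frac1M\sum_jJ_jf\,\overline{J_jf'}-\mathbb{E}\big(J_1f\,\overline{J_1f'}\big),
\]
\[
N(f)^2=\frac1M\sum_j\sum_hw_h|J_j(fe_h)|^2,\qquad \bar N(f)^2=\mathbb{E}N(f)^2 .
\]
We have $\bar N(f)\le\|f\|$ by (\ref{contract}), and $N(A)^2=Q(a)$ because $p+L-1=n$. Also,
\begin{equation}\label{NN}
N(f)^2-\bar N(f)^2=\sum_hw_h\,\Delta(fe_h,fe_h).
\end{equation}

{\it Step 2: Polynomial approximation on arcs.} Partition the circle into half-open arcs $I_l$ of length $2\pi/L$, centered at $\omega_l=2\pi l/L$, $l\in\mathbb{Z}/L\mathbb{Z}$. On $I_l$ let $y=L(\omega-\omega_l)/\pi\in[-1,1)$, so that
\begin{equation}\label{taylor}
e_i(\omega)=e_i(\omega_l)\sum_{u\ge0}\frac{(\ii\pi i/L)^u}{u!}\,y^u .
\end{equation}
Let $\tilde e_i$ be obtained by keeping the terms $u<r$ on each arc. For $1\le i\le n$,
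\[
\sup|e_i-\tilde e_i|\le\frac{(\pi n/L)^r}{r!}\le\Big(\frac{e\pi n}{Lr}\Big)^r\le e^{-r}.
\]
Hence $\mathbb{E}\sum_{i\le p}N(e_i-\tilde e_i)^2\le\sum_{i\le p}\|e_i-\tilde e_i\|^2\le ne^{-2r}T_{11}\le\alpha\varepsilon_0^2T_{11}/(2\kappa)$. Put $\tilde A=\sum_ia_i\tilde e_i$, and note that $T_{11}\sum_ia_i^2\le\kappa\|A\|^2$. By the Markov and Cauchy--Schwarz inequalities, with probability at least $1-\alpha/2$,
\begin{equation}\label{remainder}
\max\{N(A-\tilde A),\ \|A-\tilde A\|\}\le\varepsilon_0\|A\|\qquad\mbox{for all } a\in\R^p .
\end{equation}

{\it Step 3: Concentration on pairs of arcs.} For an integer $v\ge0$, let $\mathcal{V}_{l,l',v}$ be the span of the functions $y^u1_{I_l}$ and $y^u1_{I_{l'}}$ with $u<r+v$. As $f$ ranges over this space, the real and imaginary parts of $c(f)$ lie in a non-random subspace of $\R^n$ of dimension at most $4(r+v)$. Choose a basis of that subspace which is orthonormal for the inner product given by $\Sigma$. Apply Lemma \ref{wishart}, with $x=x_0+v$, to the inner products of the $E_j$ with this basis. By (\ref{contract}) and $M\ge(r+x_0)/\varepsilon_0^2$,
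\begin{equation}\label{pairs}
|\Delta(f,f')|\le C\varepsilon_0(1+v)\|f\|\,\|f'\|\qquad\mbox{for all } f,f'\in\mathcal{V}_{l,l',v}.
\end{equation}
This holds simultaneously for all $l,l',v$, except with probability at most $2L^2\sum_{v\ge0}e^{-x_0-v}\le\alpha/2$. From now on we work on the event where (\ref{remainder}) and (\ref{pairs}) both hold.

{\it Step 4: Summing over arcs.} For an integer $q\ge0$ put
\[
W_q(l)=\sum_{h=0}^{L-1}w_h(h/L)^qe^{2\pi\ii hl/L}=\frac1L\sum_{h=0}^{L-1}\psi_q(h/L)\,e^{2\pi\ii hl/L},
\]
where $\psi_q(x)=2x^q\sin^2(\pi x)$. Both $\psi_q$ and $\psi_q'$ vanish at $0$ and $1$. So the periodic extension of $\psi_q$ has a derivative that is Lipschitz with constant $C(1+q)^2$, and its second differences at spacing $1/L$ are at most $C(1+q)^2/L^2$. Summing by parts twice on $\mathbb{Z}/L\mathbb{Z}$ gives
\[
4\sin^2(\pi l/L)\,|W_q(l)|\le C(1+q)^2/L^2 .
\]
Also $|W_q(0)|\le1$. Writing $|l|$ for the cyclic distance to $0$, we conclude that
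\begin{equation}\label{decay}
|W_q(l)|\le\frac{C(1+q)^2}{1+|l|^2}.
\end{equation}
Let $A_l=\tilde A1_{I_l}$. Take $f=\tilde A=\sum_lA_l$ in (\ref{NN}) and expand $e_h$ by (\ref{taylor}). The series converges uniformly and $\Delta$ is continuous, so
\[
N(\tilde A)^2-\bar N(\tilde A)^2=\sum_{u,v\ge0}\frac{(\ii\pi)^u(-\ii\pi)^v}{u!\,v!}\sum_{l,l'}W_{u+v}(l-l')\,\Delta(y^uA_l,\,y^vA_{l'}).
\]
Both arguments of $\Delta$ lie in $\mathcal{V}_{l,l',u+v}$, and their norms are at most $\|A_l\|$ and $\|A_{l'}\|$. By (\ref{pairs}) and (\ref{decay}), the modulus of the right side is at most
\[
C\varepsilon_0\sum_{u,v\ge0}\frac{\pi^{u+v}(1+u+v)^3}{u!\,v!}\ \sum_{l,l'}\frac{\|A_l\|\,\|A_{l'}\|}{1+|l-l'|^2}\le C\varepsilon_0\sum_l\|A_l\|^2=C\varepsilon_0\|\tilde A\|^2 .
\]
Here we used $2\|A_l\|\,\|A_{l'}\|\le\|A_l\|^2+\|A_{l'}\|^2$.

{\it Step 5: Conclusion.} By (\ref{remainder}), $\|\tilde A\|\le2\|A\|$. Step 4 then shows that $N(\tilde A)$ and $\bar N(\tilde A)$ are at most $C\|A\|$. By (\ref{remainder}) again, replacing $\tilde A$ with $A$ changes each seminorm by at most $\varepsilon_0\|A\|$. Therefore $|N(A)^2-\bar N(A)^2|\le C\varepsilon_0\|A\|^2$ for all $a$. This last constant depends only on $B$, and we take $C_0$ at least as large. \hfill$\Box$

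The next lemma describes the oracle. Part (i) is the usual duality for testing two convex sets of Gaussian means (see Goldenshluger, Juditsky and Nemirovski (2015)), and part (ii) is a scan of the kind used by Cao et al.\ (2018).

\begin{lemma}\label{oracle}
Let $X\sim N(\mu,\Sigma/m')$ with $\Sigma$ known.
\begin{enumerate}
\item[(i)] If $s<t\le n$ and some test of $\F_s(g)$ against $\F_t(g)$ has both error probabilities at most $\alpha$, then $V(s,t;g)\le m'/(4z_\alpha^2)$. In particular, if $t=d+2\rho_d(m',\alpha)+1\le n$, then $V(d,t;g)\le m'/\log(1/\alpha)$.
\item[(ii)] If $m'\ge8V(s,s+\ell;g)\log(n/\alpha)$ for all $b\le s\le n-\ell$, then $\rho_b(m',\alpha)\le\ell-1$.
\end{enumerate}
\end{lemma}

{\bf Proof:} (i) Let $a$ attain $V=V(s,t;g)$, and let $\bar g=(0,\ldots,0,g_1,\ldots,g_{t-s})\in\R^t$. By the Karush--Kuhn--Tucker conditions, the first $t$ coordinates of $\Sigma a$ equal $\lambda\bar g+\eta+\theta\one$. Here $\eta\ge0$ is supported on $(s,t]$, $\eta^\top a=0$, and $\theta=0$ when $\tau_0$ is known. Taking the inner product with $a$ gives $\lambda=V$.

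Put $v=\Sigma a/V\in\R^n$. Then $v_i=\theta/V$ for $i\le s$, $v_i\ge\theta/V+g_{i-s}$ for $s<i\le t$, and $v^\top\Sigma^{-1}v=1/V$. Let $\mu'$ equal $\tau_0$ up to $t$ and be sufficiently large afterwards. Then $\mu'\in\F_t(g)$ and $\mu'+v\in\F_s(g)$. By the Neyman--Pearson lemma, every test between these two means has an error probability of at least $\Phi(-\frac12\sqrt{m'/V})$. This proves the first claim. For the second, an estimator with error at most $\rho$ distinguishes $d$ from $d+2\rho+1$.

(ii) Let $a_s$ attain $V(s,s+\ell;g)$. Let $\tilde d$ be the first $s\in[b,n-\ell]$ with $a_s^\top(X-\tau_0\one)\ge1/2$, and let $\tilde d=n$ if there is none. The statistic has mean zero for $s\le d-\ell$ and mean at least one for $s=d$. Each of these at most $n$ statistics falls on the wrong side of $1/2$ with probability at most $\exp\{-m'/(8V(s,s+\ell;g))\}\le\alpha/n$. If none does, then $|\tilde d-d|\le\ell-1$. \hfill$\Box$

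\begin{lemma}\label{good}
Let $\Sigma\in\mathcal{S}(K,\kappa)$, $0<\varepsilon\le1$ and $m\ge C\varepsilon^{-2}\log\{n\kappa|\G|/(\alpha\varepsilon)\}$, with $C=C(K)$ large enough. Then $q_\beta=F_M^{-1}(1-\beta)$ satisfies $q_\beta^2\le2(1+\varepsilon)\log(1/\beta)$. Moreover, on an event of probability at least $1-\alpha/4$ determined by the $E_j$,
\[
\max(\hat a^\top\Sigma\hat a,\ \hat\sigma^2)\le(1+\varepsilon)K^2\,V(s,t;f)\qquad\mbox{for all }(s,t,f).
\]
\end{lemma}

{\bf Proof:} Put $\eta=\varepsilon/20$. Apply Theorem \ref{cov} with accuracy $\eta/K$ and error probability $\alpha/8$. Then (\ref{gls}) holds with the factor $K^2(1+\eta)/(1-\eta)$.

Given $E_1,\ldots,E_M$, each ratio $\hat\sigma^2/\hat a^\top\Sigma\hat a$ has the law of $\chi_M^2/M$. By Lemma \ref{wishart}, it lies in $[(1-\eta)^2,(1+\eta)^2]$ except with probability at most $\beta/4$. There are at most $n^2|\G|/2$ triples, so these exceptions have total probability at most $\alpha/8$. Since $(1+\eta)^3/(1-\eta)\le1+\varepsilon$, the display follows.

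Finally, a $t_M$ variable exceeds $\sqrt{2\log(1/\beta)}/(1-\eta)$ with probability at most $\beta/2+\beta/4$. This gives the bound on $q_\beta$. \hfill$\Box$

{\bf Proof of Theorem \ref{main}:} (i) Condition on $E_1,\ldots,E_M$, which fixes $\hat a\ne0$. If $t\le d$, then $\hat a^\top(\mu-\tau_0\one)=0$, so the statistic in Step 3 has the $t_M$ distribution. The event $\hat d<d$ requires one of at most $n^2|\G|/2$ such $p$--values to be at most $\beta$. Its probability is thus at most $\alpha/2$.

(ii) Choose $f\in\G$ and $c>0$ with $cf\le g\le e\,cf$. Rescaling a member of $\A(d,t;g)$ shows that $V(d,t;f)\le e^2c^2V(d,t;g)$. For the triple $(d,t,f)$ we have $\hat a^\top(\mu-\tau_0\one)\ge c$.

Apply Lemma \ref{good} with $\varepsilon=1$, and put $\sigma_*^2=2e^2K^2c^2V(d,t;g)$. On the event of that lemma, both $\hat a^\top\Sigma\hat a$ and $\hat\sigma^2$ are at most $\sigma_*^2$. Since $\bar Y$ is independent of the $E_j$, outside a further event of probability at most $\beta$ we have
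\[
\sqrt m\,\hat a^\top(\bar Y-\tau_0\one)-q_\beta\hat\sigma\ge c\sqrt m-(\sqrt2+2)\,\sigma_*\sqrt{\log(1/\beta)} .
\]
As $\log(1/\beta)\le2\Lambda$, the right side is non-negative when $m\ge C\Lambda V(d,t;g)$. Then $Z(d,t,f)\le\beta$, and so $\hat d<t$. Together with (i), the total error probability is at most $\alpha/2+\alpha/4+\beta\le\alpha$.

(iii) Put $\rho=\rho_d(m',\alpha)$ and $t=d+2\rho+1$. If $t\le p$, Lemma \ref{oracle}(i) gives $V(d,t;g)\le m/(C\Lambda)$, and (ii) gives $0\le\hat d-d\le2\rho$ with probability at least $1-\alpha$. If $t>p$, then $2\rho\ge p-d\ge(n-d)/2$, because $n-d\ge2L$. In that case $\hat d-d\le n-d\le4\rho$ always, and (i) completes the proof. \hfill$\Box$

{\bf Proof of Theorem \ref{ci}:} For a pair $(d,t)$ we have $\hat a^\top(\mu-\tau_0\one)\ge1$, so $P\{Z'(d,t)\le\beta\}\le\beta$. The point $d$ can be excluded only by such a pair or by a pair $s<t\le d$. There are at most $n^2/2$ pairs in all, which proves the coverage statement.

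Work on the event of Lemma \ref{good}, and put $\lambda=\lambda_b(m',\alpha)$. Suppose that $s,s'\in\mathcal{C}$ with $s'\ge t=s+\lambda+1$. Then $t\le\min(p,\hat d)$, so $Z(s,t,g)>\beta$. Also $Z'(s,t)>\beta$. Adding the two corresponding inequalities gives $\sqrt m<2q_\beta\hat\sigma$, and hence
\[
m<8(1+\varepsilon)^2K^2\log(n^2/\alpha)\,V(s,t;g).
\]
A set of diameter at most $\lambda$ cannot contain both $s$ and $t$. The oracle's set therefore yields a test between $\F_s(g)$ and $\F_t(g)$ with errors at most $\alpha$, and Lemma \ref{oracle}(i) gives $V(s,t;g)\le m'/(4z_\alpha^2)$. Substituting the value of $m'$ gives $m<m$, a contradiction. \hfill$\Box$

{\bf Proof of Proposition \ref{subg}:} Condition on the first $2M$ curves. If $t\le d$, the $W_j$ are independent and symmetric. Hoeffding's inequality, applied given the $|W_j|$, shows that $P(Z\le\beta)\le\beta$. Hence $P(\hat d<d)\le\alpha/2$.

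The $E_j$ are $B$--sub-Gaussian with covariance $\Sigma$, so Theorem \ref{cov} applies. With the notation of the proof of Theorem \ref{main}(ii), and except with probability $\alpha/8$, the $m_1\ge m/2$ variables $W_j$ for the triple $(d,t,f)$ have mean $\theta\ge c$ and variance at most $\sigma_*^2$. By the sub-Gaussian tail bound and Lemma \ref{wishart}, except with further probability $3\beta$,
\[
\sum_jW_j\ge m_1\theta-B\sigma_*\sqrt{2m_1\log(1/\beta)}\ge\frac{m_1\theta}{2},\qquad \sum_jW_j^2\le m_1(2\theta^2+4\sigma_*^2).
\]
Then $\log(1/Z)\ge m_1/(16+32\sigma_*^2/c^2)\ge\log(1/\beta)$, by (b) and the hypothesis of (ii) with $C$ large. This proves (ii), and (iii) follows as before. \hfill$\Box$

For a summable sequence $v$ on $\mathbb{Z}$, write $\hat v(\omega)=\sum_iv_ie_i(\omega)$. Parseval's identity and the Cauchy--Schwarz inequality give, for $a\in\R^n$,
\begin{equation}\label{cs}
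\Big(\sum_{i=1}^na_iv_i\Big)^2\le a^\top T(\varphi)a\cdot\frac1{2\pi}\int_{-\pi}^{\pi}\frac{|\hat v|^2}{\varphi}.
\end{equation}

{\bf Proof of Theorem \ref{rates}:} Since $1\le\varphi_\gamma\le n+1$, we have $\Sigma\in\mathcal{S}(K^2,n+1)$. For an integer $\ell\ge1$ put $x=\ell/n$ and $V=V(d,d+\ell;g)$.

{\it Upper bound.} Fix an integer $q>\gamma$ and suppose that $\ell\le n/(8q)$. For large $n$ this ensures $d+\ell\le p$. Let $u$ be the uniform probability vector on the last $\lceil\ell/2\rceil$ points of $(d,d+\ell]$, and put
\[
a_i=\sum_{h=0}^q(-1)^h\binom qh u_{i+h\ell}.
\]
The terms with $h\ge1$ are supported in $[1,d]$. Thus $a$ sums to zero, is non-negative after $d$, and satisfies $\sum_{i>d}a_ig_{i-d}\ge(x/2)^k$. Moreover $\sum_ia_i^2\le C/\ell$, and the transfer function of $a$ is bounded in modulus by $C\min\{(\ell|\omega|)^q,1\}$. Using $\varphi_\gamma(\omega)\le1+n^{-2\gamma}|\omega|^{-2\gamma-1}$ and $0<\gamma<q$, we get $a^\top\Sigma a\le C(\ell^{-1}+x^{2\gamma})$. Hence
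\[
V\le C\big(n^{-1}x^{-2k-1}+x^{2\gamma-2k}\big).
\]
Take $\ell=\lceil C_1n\delta_{m,n}\rceil$ with $C_1$ large. The hypothesis of Theorem \ref{main}(ii) then holds with $t=d+\ell$; when $k\le\gamma$ we use $x^{2\gamma-2k}\le1$ and $m\ge C\log n$. So $0\le\hat d-d\le C_1n\delta_{m,n}$ with probability at least $1-1/n$. If this $\ell$ exceeds $n/(8q)$, then $\delta_{m,n}$ is bounded below by a constant, and Theorem \ref{main}(i) suffices.

{\it Lower bound.} Take $\ell=2\rho_d(m,1/n)+1$. If $d+\ell>n$, then $x>1/4$ and there is nothing to prove, as $\delta_{m,n}\le2$. Otherwise Lemma \ref{oracle}(i) gives $1/V\ge m^{-1}\log n$.

Let $H(y)=y^ke^{1-y}1(y>0)$ and $v_i=x^kH((i-d)/\ell)$. Then $v_i=0$ for $i\le d$, and $v_i\ge g_{i-d}$ for $d<i\le d+\ell$. So $\sum_ia_iv_i\ge1$ for every $a\in\A(d,d+\ell;g)$, and (\ref{cs}) gives
\[
\frac1V\le\frac K{2\pi}\int_{-\pi}^\pi\frac{|\hat v|^2}{\varphi_\gamma}.
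\]
Since $\varphi_\gamma\ge1$, the right side is at most $K\sum_iv_i^2\le Cnx^{2k+1}$.

Now let $k>\gamma$. The Fourier transform of $H$ has modulus $e\,\Gamma(k+1)(1+\xi^2)^{-(k+1)/2}$. As $k>0$, Poisson summation gives $|\hat v(\omega)|\le Cx^k\ell(1+\ell|\omega|)^{-k-1}$ on $[-\pi,\pi]$. Also $1/\varphi_\gamma(\omega)\le n^{-1}x^{-2\gamma-1}(1+\ell|\omega|)^{2\gamma+1}$. Therefore
\[
\frac1V\le Cx^{2k-2\gamma}\int_0^\infty(1+y)^{2\gamma-2k-1}\,dy\le Cx^{2k-2\gamma}.
\]
Comparing the two bounds with $1/V\ge m^{-1}\log n$ gives $x\ge\delta_{m,n}/C$. \hfill$\Box$

{\bf Proof of Theorem \ref{needlog}:} Take $\tau_0=0$, $\ell=\lceil n/(4D)\rceil$ and $g\equiv\theta$, where $\theta^2=32D\log n/(m\ell)$. At $\Sigma=I$, the difference of two adjacent block means of length $\ell$ shows that $V(s,s+\ell;g)\le2/(\ell\theta^2)$ for $d\le s\le n-\ell$. By Lemma \ref{oracle}(ii),
\[
D\rho_d(m/D,1/n)\le D(\ell-1)<n/4 .
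\]
Let $P_1$ be the law of the data when $\Sigma=I$ and $\mu=v=\theta1_{(d,n]}$. It suffices to show that $P_1(\tilde d<n)<1/2$.

Put $R=3200D^2$ and $\varphi(\omega)=1+R\,1(|\omega|\le R/n)$. Let $P_0$ be the law of the data when $\mu=0$ and $\Sigma=T=T(\varphi)$. For large $n$ we have $T\in\mathcal{S}(1,n)$. The threshold under $P_0$ is $n$, so $P_0(\tilde d<n)\le1/n$.

We have $T\succeq I$ and $\log\det T\le\mathrm{tr}(T-I)=R^2/\pi$. Since $|\hat v(\omega)|\le\pi\theta/|\omega|$, taking $a=T^{-1}v$ in (\ref{cs}) and splitting the integral at $|\omega|=R/n$ gives $v^\top T^{-1}v\le(1+\pi)n\theta^2/R$. Finally, $mn\theta^2\le128D^2\log n$. The Kullback--Leibler divergence therefore satisfies
\[
\mathrm{KL}(P_1,P_0)=\frac m2\big\{\mathrm{tr}\,T^{-1}-n+\log\det T+v^\top T^{-1}v\big\}\le\frac{mR^2}{2\pi}+\frac{\log n}{10}\le\frac{\log n}5
\]
when $m\le(2R^2)^{-1}\log n$. If $P_1(\tilde d<n)\ge1/2$, the data processing inequality would give $\mathrm{KL}(P_1,P_0)\ge\frac12\log n-\log2$. This is impossible for large $n$. \hfill$\Box$

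{\bf Proof of Theorem \ref{needstat}:} Put $\theta=1/(4\sqrt m)$. Let $u_i=g_{i-d}/\theta$ for $d<i\le d+\ell$, and $u_i=0$ otherwise, so that $0\le u_i\le1$. Let $\mathcal{U}$ be the $(d-1)$--dimensional space of vectors that are supported on $[1,d]$ and sum to zero. For $v\in\mathcal{U}$ put $B_v=I+uv^\top$ and $\Sigma_v=B_vB_v^\top$.

Our family consists of the $\Sigma_v$ for which $v$ has Euclidean norm $|v|\le2$. The diagonal entries are $1+u_i^2|v|^2\le5$. Since $B_v^{-1}=I-uv^\top$, the condition number is at most $(1+2\sqrt n)^4\le81n^2$.

(i) Every mean $\mu$ with threshold at least $d$ has $v^\top\mu=0$, and so is fixed by $B_v$. Multiplying the data by $B_v$ or $B_v^{-1}$ thus converts the oracle's experiments at $I$ and at $\Sigma_v$ into one another.

(ii) Let $\mu'$ equal $\tau_0$ up to $d+\ell$ and be sufficiently large afterwards. Then $\mu'\in\F_{d+\ell}(g)$ and $\mu'+\theta u\in\F_d(g)$. Draw $v$ from the centered normal law on $\mathcal{U}$ with variance $1/(d-1)$ in each direction. Write $\epsilon_j=\xi_j+\zeta_ju$, where the $\xi_j$ are standard normal vectors independent of $v$, and $\zeta_j=v^\top\xi_j$.

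Given the $\xi_j$, the vector $\zeta\in\R^m$ is $N(0,G)$, where $(d-1)G$ is a standard Wishart matrix with $d-1$ degrees of freedom. Under the two means, the data are the same function of $(\xi,\zeta)$ and of $(\xi,\zeta+\theta\one)$ respectively. The divergence between the two mixture laws is therefore at most
\[
\frac{\theta^2}{2}\,\mathbb{E}\big(\one^\top G^{-1}\one\big)=\frac{\theta^2m(d-1)}{2(d-m-2)}\le\theta^2m=\frac1{16}.
\]
By Pinsker's inequality, any estimator misses the threshold by at least $\ell/2$ with probability at least $(1-32^{-1/2})/2>0.4$ under one of the two mixtures. By Chebyshev's inequality, $P(|v|>2)\le2/\{9(d-1)\}<0.04$. Hence the error probability is at least $1/3$ for some $v$ with $|v|\le2$. \hfill$\Box$

\section*{References}
\begin{small}
\setlength{\parskip}{3pt}

Berger, M. and Holzmann, H. (2025). Smooth and rough paths in mean derivative estimation for functional data. Preprint.

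Cai, T. T., Ren, Z. and Zhou, H. H. (2013). Optimal rates of convergence for estimating Toeplitz covariance matrices. {\it Probab. Theory Related Fields} {\bf 156}, 101--143.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. {\it Ann. Statist.} {\bf 39}, 2330--2355.

Cao, Y., Guigues, V., Juditsky, A., Nemirovski, A. and Xie, Y. (2018). Change detection via affine and quadratic detectors. {\it Electron. J. Stat.} {\bf 12}, 1--57.

Capon, J. (1969). High-resolution frequency-wavenumber spectrum analysis. {\it Proc. IEEE} {\bf 57}, 1408--1418.

Efron, B. (1969). Student's $t$--test under symmetry conditions. {\it J. Amer. Statist. Assoc.} {\bf 64}, 1278--1302.

Eldar, Y. C., Li, J., Musco, C. and Musco, C. (2020). Sample efficient Toeplitz covariance estimation. {\it Proc. ACM--SIAM Symposium on Discrete Algorithms}.

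Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015). Hypothesis testing by convex optimization. {\it Electron. J. Stat.} {\bf 9}, 1645--1712.

Goldenshluger, A., Tsybakov, A. and Zeevi, A. (2006). Optimal change-point estimation from indirect observations. {\it Ann. Statist.} {\bf 34}, 350--372.

Hu\v{s}kov\'a, M., Neumeyer, N. and Selk, L. (2026). Analysis of gradual changes in nonparametric regression based on a new optimization method in the non-unique case. arXiv:2606.30864.

Kley, T., Liu, Y. P., Cao, H. and Wu, W. B. (2024). Change point analysis with irregular signals. arXiv:2409.08863.

L\"auter, J. (1996). Exact $t$ and $F$ tests for analyzing studies with multiple endpoints. {\it Biometrics} {\bf 52}, 964--970.

Mallik, A., Banerjee, M. and Sen, B. (2013). Asymptotics for $p$--value based threshold estimation in regression settings. {\it Electron. J. Stat.} {\bf 7}, 2477--2515.

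Mallik, A., Sen, B., Banerjee, M. and Michailidis, G. (2011). Threshold estimation based on a $p$--value framework in dose-response and regression settings. {\it Biometrika} {\bf 98}, 887--900.

Reed, I. S., Mallett, J. D. and Brennan, L. E. (1974). Rapid convergence rate in adaptive arrays. {\it IEEE Trans. Aerosp. Electron. Syst.} {\bf 10}, 853--863.

Sen, B., Banerjee, M. and Michailidis, G. (2010). Threshold estimation based on a $P$--value framework. arXiv:1008.4316.

Shan, T.-J., Wax, M. and Kailath, T. (1985). On spatial smoothing for direction-of-arrival estimation of coherent signals. {\it IEEE Trans. Acoust. Speech Signal Process.} {\bf 33}, 806--811.

Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

Vogt, M. and Dette, H. (2015). Detecting gradual changes in locally stationary processes. {\it Ann. Statist.} {\bf 43}, 713--740.

\end{small}

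\end{document}
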